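\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Alt}{\mathsf{\Lambda}}
\DeclareMathOperator{\Sym}{\mathsf{S}}
\DeclareMathOperator{\Herm}{\mathsf{H}}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
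\newcommand{\Un}{\operatorname{U}}
\newcommand{\Or}{\operatorname{O}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}

\title{Matrix nearness problems without isotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wang recently showed that a matrix nearness problem with an invariant constraint reduces to a problem on eigenvalues or singular values if the divergence is isotropic, that is, if it does not increase when both arguments are replaced by their canonical forms. We study the reduction without this hypothesis. For every invariant $C^2$ function of two matrices, we prove a mean value theorem that expresses the effect of this replacement through the mixed Hessian. It follows that every invariant divergence admits the reduction once the given matrix is close enough to the constraint set, and that all minimizers then come from the reduced problem. Closeness cannot be dropped in general. On convex domains it can be dropped under a Monge condition or under the twist condition of optimal transport. For complex Hermitian matrices it is even enough that the mixed Hessian be nonsingular, and we show that this is false for real symmetric matrices.
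\end{abstract}

\maketitle

\section{Introduction}

Let $D$ be a divergence on an open set $\Omega$ of matrices, let $A\in\Omega$, and let $\cS\subseteq\Omega$. We ask when the nearness problems
\begin{equation}\label{eq:near}
\min_{X\in\cS}D(A,X)\qquad\text{and}\qquad\min_{X\in\cS}D(X,A)
\end{equation}
can be solved while keeping the eigenvectors or singular vectors of $A$, as in the Eckart--Young theorem \cite{EY}.

Suppose that $D$ and $\cS$ are invariant under the group $\K$ of a matrix decomposition $A=U\cdot A_+$. Here the canonical form $A_+$ carries the ordered vector $\rho(A)$ of eigenvalues or singular values. Put $\widehat D(\rho(A),\rho(B))\coloneqq D(A_+,B_+)$. The main theorem of Wang \cite[Theorem~1.1]{Wang} states that
\begin{equation}\label{eq:reduce}
\inf_{X\in\cS}D(A,X)=\inf_{x\in\rho(\cS)}\widehat D\bigl(\rho(A),x\bigr),
\end{equation}
and likewise with the arguments reversed, provided that $D$ is \emph{isotropic}:
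\begin{equation}\label{eq:iso}
D(A_+,B_+)\le D(A,B)\qquad\text{for all }A,B\in\Omega.
\end{equation}

Condition \eqref{eq:iso} is the special case of \eqref{eq:reduce} in which $\cS$ is one orbit, so the difficulty lies in the hypothesis. In \cite{Wang} it is verified for three families, each generated by a potential, and for several individual examples. It can fail for natural divergences. The quadratic loss of covariance estimation,
\begin{equation}\label{eq:QL}
D_{\mathsf{QL}}(X,Y)\coloneqq\tfrac12\tr\bigl[(XY^{-1}-I)^2\bigr],
\end{equation}
equals $65/128$ at $A=\diag(2,1)$, $B=\diag(4,8)$, and equals $72/128$ at $(A_+,B_+)$.

\subsection{Reduction without isotropy}

We work with the seven matrix spaces of \cite{Wang}, listed in Table~\ref{tab:spaces}. Three of them are complex vector spaces, and on these the word \emph{invariant} includes invariance under entrywise conjugation. Our results are stated in terms of the \emph{cross Hessian} and the \emph{misalignment},
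\begin{equation}\label{eq:QDelta}
Q_{X,Y}(H,H')\coloneqq-\frac{\partial^2}{\partial s\,\partial t}D(X+sH,Y+tH')\Big|_{s=t=0},
\qquad
\Delta(A,B)\coloneqq\langle A_+,B_+\rangle-\langle A,B\rangle.
\end{equation}
The misalignment is nonnegative. It vanishes exactly when a single element of $\K$ brings both $A$ and $B$ to canonical form.

\begin{theorem}[Reduction without isotropy, informally]\label{thm:intro}
Let $D$ be any invariant divergence on $\Omega$.
\begin{enumerate}[\normalfont(i)]
\item\label{it:mvt} If $\Omega$ is convex, then for all $A,B\in\Omega$ there are $X,Y\in\Omega$ with $\|X-Y\|\le\|A-B\|$ and a unit vector $H$ such that
\[
D(A,B)-D(A_+,B_+)=Q_{X,Y}(H,H)\,\Delta(A,B).
\]
\item\label{it:local} For every compact invariant $\cC\subseteq\Omega$ there is $\varepsilon>0$ such that \eqref{eq:reduce} holds for all $A\in\cC$ and all invariant $\cS\subseteq\cC$ with $\inf_{X\in\cS}D(A,X)<\varepsilon$. Every minimizer is then obtained by changing only the eigenvalues or singular values in a decomposition of $A$. The misalignment of a near-minimizer is at most a constant times its excess over the infimum.
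\end{enumerate}
\end{theorem}

The precise statements are Theorems~\ref{thm:mvt} and~\ref{thm:local}. The threshold $\varepsilon$ does not depend on the constraint or on the gaps between the entries of $\rho(A)$. For example, within $\cC$ and under any invariant divergence, every best rank-$r$ approximation of a matrix that is nearly of rank $r$ is built from $r$ leading pairs of its singular vectors.

\subsection{Criteria for isotropy}

In Section~\ref{sec:criteria} we show that on a convex domain each of the following conditions gives \eqref{eq:reduce} for all $A$ and all invariant $\cS$:
\begin{enumerate}[\normalfont(a)]
\item\label{it:a} $Q_{X,Y}(H,H)\ge0$ everywhere;
\item\label{it:b} $Q_{X,Y}$ is nondegenerate everywhere and each map $Y\mapsto\nabla_XD(X,Y)$ is injective;
\item\label{it:c} $Q_{X,Y}$ is nondegenerate everywhere and the matrices are complex Hermitian or real skew-symmetric.
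\end{enumerate}
In \ref{it:b} and \ref{it:c}, the last singular value of a real square or real skew-symmetric matrix has to be given a sign. None of these conditions asks $D$ to have a particular form. They cover the Bregman and Jensen classes and every entry of \cite[Table~1]{Wang} except the general power series family $C_f$, for which we make no global claim. They also yield isotropic divergences that stay isotropic under all small invariant $C^2$ perturbations.

Section~\ref{sec:non} treats divergences that are not isotropic. We obtain the explicit threshold $\varepsilon=1/8$ for \eqref{eq:QL} in every dimension. We show that without conjugation invariance the local reduction survives if the singular values may become complex, and can fail if they may not. Finally, we show that \ref{it:c} does not extend to real symmetric matrices.

\subsection{Earlier work}

For invariant norms of $A-X$, the reduction goes back to Lidskii \cite{Lidskii} and Mirsky \cite{Mirsky}; see \cite[Section~3]{NP} for a recent account. Lewis \cite{Lewis96,Lewis00} developed the convex analysis of invariant functions. B\`ui, B\`ui, and Clason \cite{BBC} describe all minimizers of Bregman problems in a framework wider than ours. Inequality \eqref{eq:iso} and its relatives have also been proved for fidelity and relative entropy \cite{ZF}, for trace functions of products \cite{Yue}, and for maximal quantum $f$-divergences \cite{NNL}. Each of these results uses the form of the objective. The commutation principles of \cite{GJ} allow a general smooth objective, but they conclude that a minimizer commutes with a gradient, which need not mean that it commutes with $A$.

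We borrow three ideas. The first is Lorentz's rearrangement inequality \cite{Lorentz} and its proof by two-point rearrangement, as in \cite{BH}. Theorem~\ref{thm:intro}\ref{it:mvt} is a noncommutative form of that inequality. The second is that canonical forms can be recognized as the fixed points of a stabilizer. Alekseevsky and Alekseevsky \cite{AA} call such actions asystatic and show that they are polar for every invariant Riemannian metric, which is an infinitesimal counterpart of Theorem~\ref{thm:intro}\ref{it:local}. The third is condition \ref{it:b}, which consists of the twist and nondegeneracy conditions of optimal transport \cite{Villani}. As far as we know, Theorem~\ref{thm:intro} and the criteria \ref{it:a}--\ref{it:c} are new.

\subsection*{Notations and conventions}
The field $\F$ is $\R$ or $\C$. We write $\Herm(\F^n)$, $\Sym(\F^n)$, $\Alt(\F^n)$, and $\Herm_+(\F^n)$ for the Hermitian, symmetric, skew-symmetric, and positive definite matrices. All matrix spaces are regarded as real Euclidean spaces with $\langle X,Y\rangle=\Re\tr(X^*Y)$ and norm $\|\cdot\|$. In $\F^{m\times n}$ we take $m\ge n$, and $\diag_{m,n}(v)$ is $\diag(v)$ padded with zero rows. We set $J=\bigl[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr]$.

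As in \cite{Amari,Wang}, a \emph{divergence} is a $C^2$ function $D:\Omega\times\Omega\to[0,\infty)$ that vanishes exactly on the diagonal and satisfies $D(X,X+H)=\frac12g_X(H,H)+o(\|H\|^2)$ with $g_X$ positive definite. Differentiating the identity $\nabla_YD(X,X)=0$ along the diagonal gives the standard formula
\begin{equation}\label{eq:diag}
Q_{X,X}=g_X.
\end{equation}
The cross Hessian of another function $F$ is written $Q^F$.

\section{Lie-theoretic background}\label{sec:background}

Throughout, $\p$ and $\K$ are as in Table~\ref{tab:spaces}. These are isotropy representations of symmetric spaces. Let $\fa=\iota(\R^n)$, and let $\fa_+\subseteq\fa$ be the cone given by the last column. Each orbit $\K\cdot A$ meets $\fa_+$ in a single point $A_+=\iota(\rho(A))$.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l|l|l}
$\p$&$\K$&action&$\iota(v)$&$\fa_+$\\\hline
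$\Herm(\R^n)$&$\Or(n)$&$UXU^\tp$&$\diag(v)$&$v_1\ge\dots\ge v_n$\\
$\Herm(\C^n)$&$\Un(n)$&$UXU^*$&$\diag(v)$&$v_1\ge\dots\ge v_n$\\
$\R^{m\times n}$&$\Or(m)\times\Or(n)$&$UXV^\tp$&$\diag_{m,n}(v)$&$v_1\ge\dots\ge v_n\ge0$\\
$\Alt(\R^{2n})$&$\Or(2n)$&$UXU^\tp$&$\diag(v)\otimes J$&$v_1\ge\dots\ge v_n\ge0$\\\hline
$\C^{m\times n}$&$\Un(m)\times\Un(n)$&$UXV^*$&$\diag_{m,n}(v)$&$v_1\ge\dots\ge v_n\ge0$\\
$\Sym(\C^n)$&$\Un(n)$&$UXU^\tp$&$\diag(v)$&$v_1\ge\dots\ge v_n\ge0$\\
$\Alt(\C^{2n})$&$\Un(2n)$&$UXU^\tp$&$\diag(v)\otimes J$&$v_1\ge\dots\ge v_n\ge0$
\end{tabular}
\medskip
\caption{The seven decompositions. The last three are of \emph{complex type}.}
\label{tab:spaces}
\end{table}

We use the trace inequality together with its equality case.

\begin{theorem}[{\cite[Theorem~2.2]{Lewis96}, \cite{Lewis00}}]\label{thm:trace}
For all $A,B\in\p$ we have $\Delta(A,B)\ge0$. Equality holds if and only if $A=U\cdot A_+$ and $B=U\cdot B_+$ for a common $U\in\K$.
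\end{theorem}

Since $2\Delta(A,B)=\|A-B\|^2-\|A_+-B_+\|^2$, the map $A\mapsto A_+$ is continuous.

Let $\G$ be the compact group of isometries of $\p$ generated by $\K$ and, for the complex types only, by $X\mapsto\overline X$. Conjugation preserves singular values, so $\G$ and $\K$ have the same orbits and the same invariant sets. A function of two matrices is \emph{invariant} if $F(U\cdot X,U\cdot Y)=F(X,Y)$ for all $U\in\G$. All divergences in \cite[Table~1]{Wang} are invariant in this sense. From now on $\Omega\subseteq\p$ is open and invariant.

\begin{lemma}\label{lem:structure}
Let $\M\subseteq\G$ be the subgroup that fixes $\fa$ pointwise.
\begin{enumerate}[\normalfont(i)]
\item\label{it:fix} The fixed space of $\M$ in $\p$ is $\fa$. For $\Herm(\C^n)$ and $\Alt(\R^{2n})$, some connected subgroup of $\M$ already has fixed space $\fa$. For the complex types, the fixed space of $\M\cap\K$ is $\fa+\ii\fa$.
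\item\label{it:walls} There is a finite set $\Pi\subseteq\fa$ of unit vectors with $\fa_+=\{X\in\fa:\langle\alpha,X\rangle\ge0\text{ for all }\alpha\in\Pi\}$. For each $\alpha\in\Pi$, some $s_\alpha\in\K$ acts on $\fa$ by $X\mapsto X-2\langle\alpha,X\rangle\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Theta$ range over the $n\times n$ diagonal matrices with entries $\pm1$. The following maps belong to $\M\cap\K$: the maps $X\mapsto\Theta X\Theta$ on $\Herm(\F^n)$ and $\Sym(\C^n)$, the maps $X\mapsto(\Theta\oplus\pm I_{m-n})X\Theta$ on $\F^{m\times n}$, and the congruences by $\Theta\otimes I_2$ on $\Alt(\F^{2n})$. A matrix fixed by all of them is diagonal, or block diagonal in the last case. It therefore lies in $\fa$, or in $\fa+\ii\fa$ for the complex types. For those types $\K$ acts complex linearly, so $\M\cap\K$ fixes $\fa+\ii\fa$, and conjugation cuts this space down to $\fa$. The connected subgroups are the diagonal unitary matrices and $\operatorname{SO}(2)^n$, which contain the maps just listed. This proves \ref{it:fix}.

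The reflections in \ref{it:walls} swap $v_i$ with $v_{i+1}$ or, outside the Hermitian cases, change the sign of $v_n$. Swaps are realized by permutation matrices. The sign change is realized by negating a row in $\F^{m\times n}$, and by congruence with $\diag(1,\dots,1,\ii)$ in $\Sym(\C^n)$ or with $\diag(1,\dots,1,-1)$ in $\Alt(\F^{2n})$.
\end{proof}

The rest of this section is needed only for Theorem~\ref{thm:twist}. By the \emph{signed convention} we mean the following change for $\R^{n\times n}$ and $\Alt(\R^{2n})$, and no change for the other spaces. The group $\K$ is replaced by its subgroup preserving the determinant or the Pfaffian, respectively, and $\fa_+$ is replaced by the cone $v_1\ge\dots\ge v_{n-1}\ge|v_n|$. Everything above remains true, with $(v_{n-1},v_n)\mapsto(-v_n,-v_{n-1})$ as the last reflection.

Under the signed convention, $\fa_+$ is a Weyl chamber of the restricted root system. Let $\beta_1,\dots,\beta_N\in\fa$ be the positive roots, repeated according to multiplicity, and let $\fk$ be the Lie algebra of $\K$. The root space decomposition \cite[Sections~VI.4--VI.5]{Knapp} provides a basis $E_1,\dots,E_N$ of $\fa^\perp\subseteq\p$ and elements $Z_1,\dots,Z_N\in\fk$ such that
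\begin{equation}\label{eq:roots}
Z_j\cdot X=\langle\beta_j,X\rangle E_j\quad\text{for }X\in\fa,
\qquad
\fa_+=\{X\in\fa:\langle\beta_j,X\rangle\ge0\text{ for all }j\}.
\end{equation}
The $Z_j$ span $\fk$ modulo the annihilator of $\fa$. A matrix is \emph{regular} if its orbit has dimension $N$. Thus $X\in\fa$ is regular if and only if all $\langle\beta_j,X\rangle$ are nonzero, and the regular matrices are dense in $\p$.

\section{Reduction via exchanges}

\subsection{Exchanges}

Lorentz's inequality is proved by swapping two entries that are out of order. For matrices we use the following move.

\begin{definition}
An \emph{exchange} of a pair $(X,Y)\in\p\times\p$ is an element $U\in\G$ such that
\[
U\cdot X=X+H,\qquad U\cdot Y=Y-tH\qquad\text{for some }H\ne0\text{ and }t>0.
\]
Its \emph{rectangle} is the set of pairs $(X+uH,Y-vtH)$ with $u,v\in[0,1]$.
\end{definition}

For an exchange and an invariant function $F$, put
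\[
\square F\coloneqq 2F(X,Y)-F(U\cdot X,Y)-F(X,U\cdot Y).
\]
Since $F(U\cdot X,U\cdot Y)=F(X,Y)$, this is the alternating sum of $F$ over the corners of the rectangle. If $F$ is $C^2$ near the rectangle, it follows that
\begin{equation}\label{eq:box}
\square F=t\int_0^1\!\!\int_0^1Q^F_{X+uH,\,Y-vtH}(H,H)\,du\,dv.
\end{equation}
In particular, $\square\langle\cdot,\cdot\rangle=-t\|H\|^2<0$.

To keep track of where exchanges lead, define
\begin{align*}
\Gamma(A,B)&\coloneqq\bigl\{(X,Y):aX-bY\in\conv\bigl(\K\cdot(aA-bB)\bigr)\text{ for all }a,b\ge0\bigr\},\\
\cP(A,B)&\coloneqq\Gamma(A,B)\cap(\K\cdot A\times\K\cdot B).
\end{align*}
Both sets are compact, contain $(A,B)$, and are preserved by the simultaneous action of $\G$. The set $\Gamma(A,B)$ is convex, and its elements satisfy
\begin{equation}\label{eq:Gamma}
X\in\conv(\K\cdot A),\qquad Y\in\conv(\K\cdot B),\qquad\|X-Y\|\le\|A-B\|.
\end{equation}

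\begin{lemma}[Exchange lemma]\label{lem:exchange}
Let $A,B\in\p$.
\begin{enumerate}[\normalfont(i)]
\item\label{it:rect} The rectangle of any exchange of a pair in $\cP(A,B)$ lies in $\Gamma(A,B)$.
\item\label{it:min} Let $F$ be continuous and invariant on $\K\cdot A\times\K\cdot B$. If $\square F\ge0$ for every exchange of every pair in $\cP(A,B)$, then $F(A_+,B_+)\le F(A,B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a,b\ge0$ and $u,v\in[0,1]$, the matrix
\[
a(X+uH)-b(Y-vtH)=aX-bY+(au+bvt)H
\]
lies on the segment from $aX-bY$ to $U\cdot(aX-bY)=aX-bY+(a+bt)H$. Both endpoints belong to $\conv(\K\cdot(aA-bB))$. This proves \ref{it:rect}.

For \ref{it:min}, choose among the minimizers of $F$ on $\cP(A,B)$ a pair $(X,Y)$ for which $\langle X,Y\rangle$ is largest. We claim that this pair has no exchange. Suppose that $U$ is one. By \ref{it:rect}, the pairs $(U\cdot X,Y)$ and $(X,U\cdot Y)$ lie in $\cP(A,B)$. As $\square F\ge0$, both are minimizers. As $\square\langle\cdot,\cdot\rangle<0$, one of them has a larger inner product than $(X,Y)$, a contradiction.

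After applying an element of $\K$ to both matrices, we may assume that the \emph{sum} $X+Y$ lies in $\fa_+$. Every $U\in\M$ then fixes $X+Y$, so
\[
U\cdot X-X=-(U\cdot Y-Y).
\]
If this matrix were nonzero, $U$ would be an exchange with $t=1$. Hence $\M$ fixes $X$ and $Y$, and $X,Y\in\fa$ by Lemma~\ref{lem:structure}\ref{it:fix}.

Now let $\alpha\in\Pi$. We have $\langle\alpha,X\rangle+\langle\alpha,Y\rangle\ge0$, so if one term were negative, the other would be positive. Then $s_\alpha$ would be an exchange, with $H=-2\langle\alpha,X\rangle\alpha$ and $t=-\langle\alpha,Y\rangle/\langle\alpha,X\rangle$. Both terms are therefore nonnegative, and $X,Y\in\fa_+$. Thus the minimizer $(X,Y)$ is $(A_+,B_+)$.
\end{proof}

With $F=0$, the proof shows that $A_+-B_+\in\conv(\K\cdot(A-B))$. For Hermitian matrices this is Lidskii's theorem \cite{Lidskii}.

\subsection{A mean value theorem}

The next result is Theorem~\ref{thm:intro}\ref{it:mvt}. It does not require $F$ to be a divergence.

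\begin{theorem}[Mean value theorem for alignment]\label{thm:mvt}
Let $\Omega$ be convex and let $F\in C^2(\Omega\times\Omega)$ be invariant. For all $A,B\in\Omega$ there exist $(X,Y)\in\Gamma(A,B)$ and $H\in\p$ with $\|H\|=1$ such that
\[
F(A,B)-F(A_+,B_+)=Q^F_{X,Y}(H,H)\,\Delta(A,B).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:Gamma}, $\Gamma(A,B)\subseteq\Omega\times\Omega$. Let $q_-$ and $q_+$ be the least and greatest values of $Q^F_{X,Y}(H,H)$ over $(X,Y)\in\Gamma(A,B)$ and $\|H\|=1$. By \eqref{eq:box} and Lemma~\ref{lem:exchange}\ref{it:rect}, the functions $F+q_-\langle\cdot,\cdot\rangle$ and $-F-q_+\langle\cdot,\cdot\rangle$ both satisfy the hypothesis of Lemma~\ref{lem:exchange}\ref{it:min}. Hence
\[
q_-\Delta(A,B)\le F(A,B)-F(A_+,B_+)\le q_+\Delta(A,B).
\]
The value $Q^F_{X,Y}(H,H)$ is a continuous function on the product of $\Gamma(A,B)$ with the projective space of $\p$. This product is connected, so every number in $[q_-,q_+]$ is attained.
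\end{proof}

The theorem bounds the error of the reduction even when \eqref{eq:reduce} fails. If $Q_{X,Y}(H,H)\ge-\kappa\|H\|^2$ everywhere, with $\kappa\ge0$, and $X_*$ minimizes $D(A,\cdot)$ on $\cS$, then the right side of \eqref{eq:reduce} exceeds the left side by at most $\kappa\Delta(A,X_*)\le\frac\kappa2\|A-X_*\|^2$.

\subsection{The reduced problem}

We first record how an inequality on a sublevel set gives the reduction. For $\varepsilon=\infty$, the first assertion below is Wang's theorem, and the argument is the one in \cite{Wang}.

\begin{lemma}\label{lem:recover}
Let $D$ be $\K$-invariant, let $A\in\Omega$, and let $\cS\subseteq\Omega$ be invariant with $\mu\coloneqq\inf_{X\in\cS}D(A,X)<\varepsilon\le\infty$. Suppose that $D(A_+,X_+)\le D(A,X)$ for all $X\in\cS$ with $D(A,X)<\varepsilon$. Then \eqref{eq:reduce} holds. If the assumed inequality is strict whenever $\Delta(A,X)>0$, then also
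\begin{equation}\label{eq:argmin}
\argmin_{X\in\cS}D(A,X)=\Bigl\{U\cdot\iota(x):U\in\K,\ A=U\cdot A_+,\ x\in\argmin_{v\in\rho(\cS)}\widehat D\bigl(\rho(A),v\bigr)\Bigr\}.
\end{equation}
The same statements hold with the arguments of $D$ and $\widehat D$ reversed.
\end{lemma}

\begin{proof}
If $A=U\cdot A_+$ and $x\in\rho(\cS)$, then $U\cdot\iota(x)\in\cS$ and $D(A,U\cdot\iota(x))=\widehat D(\rho(A),x)$. This gives ``$\le$'' in \eqref{eq:reduce}. The hypothesis, applied along a minimizing sequence, gives ``$\ge$''. The inclusion ``$\supseteq$'' in \eqref{eq:argmin} follows. Conversely, a minimizer $X$ satisfies $\mu=D(A,X)\ge D(A_+,X_+)\ge\mu$. So $\rho(X)$ solves the reduced problem and $\Delta(A,X)=0$, and Theorem~\ref{thm:trace} supplies $U$. The reversed case is identical.
\end{proof}

We can now prove Theorem~\ref{thm:intro}\ref{it:local}. The domain need not be convex.

\begin{theorem}[Reduction without isotropy]\label{thm:local}
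Let $D$ be an invariant divergence on $\Omega$, let $\cC\subseteq\Omega$ be compact and invariant, and let
\[
0<c<\min\{g_X(H,H):X\in\cC,\ \|H\|=1\}.
\]
There is $\varepsilon>0$ such that
\begin{equation}\label{eq:gap}
D(A,B)\ge D(A_+,B_+)+c\,\Delta(A,B)
\end{equation}
for all $A,B\in\cC$ with $D(A,B)<\varepsilon$. Consequently, if $A\in\cC$ and $\cS\subseteq\cC$ is invariant with $\mu=\inf_{X\in\cS}D(A,X)<\varepsilon$, then \eqref{eq:reduce} and \eqref{eq:argmin} hold, and
\begin{equation}\label{eq:stable}
c\,\Delta(A,X)\le D(A,X)-\mu\qquad\text{for all }X\in\cS\text{ with }D(A,X)<\varepsilon.
\end{equation}
The same conclusions hold for the problem $\min_{X\in\cS}D(X,A)$.
\end{theorem}

\begin{proof}
By \eqref{eq:diag}, continuity of $Q$, and compactness of $\cC$, there is $\delta>0$ with the following property. Whenever $X'$ and $Y'$ are within $3\delta$ of the same point of $\cC$, they lie in $\Omega$ and $Q_{X',Y'}(H,H)\ge c\|H\|^2$ for all $H$. Let
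\[
\varepsilon\coloneqq\inf\{D(X,Y):X,Y\in\cC,\ \|X-Y\|\ge\delta\}\in(0,\infty].
\]

Take $A,B\in\cC$ with $D(A,B)<\varepsilon$, so that $\|A-B\|<\delta$. Let $U$ be an exchange of $(X,Y)\in\cP(A,B)$. Then $X\in\cC$, and $\|X-Y\|<\delta$ by \eqref{eq:Gamma}. Moreover,
\[
(1+t)\|H\|=\|U\cdot(X-Y)-(X-Y)\|<2\delta.
\]
Both components of every pair in the rectangle are therefore within $3\delta$ of $X$. By \eqref{eq:box}, $\square(D+c\langle\cdot,\cdot\rangle)\ge0$, and Lemma~\ref{lem:exchange}\ref{it:min} gives \eqref{eq:gap}.

Now \eqref{eq:reduce} and \eqref{eq:argmin} follow from Lemma~\ref{lem:recover}, and \eqref{eq:stable} follows from \eqref{eq:gap} because $D(A_+,X_+)\ge\mu$. For the reversed problem, apply \eqref{eq:gap} to the pair $(X,A)$.
\end{proof}

The condition $\mu<\varepsilon$ can be tested on the reduced problem, since $\mu$ never exceeds the right side of \eqref{eq:reduce}. The inclusion $\cS\subseteq\cC$ was used only for those $X\in\cS$ with $D(A,X)<\varepsilon$. Suppose that for some $\eta>0$ the set $\{X:D(A,X)\le\eta\}$ lies in a compact subset of $\Omega$. Choosing $\cC$ to contain this set and replacing $\varepsilon$ by $\min(\varepsilon,\eta)$, we obtain the conclusions at $A$ for all invariant $\cS\subseteq\Omega$ with $\mu<\varepsilon$.

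\section{Criteria for isotropy}\label{sec:criteria}

We turn to conditions under which no threshold is needed.

\subsection{Monge divergences}

Call $F:\Omega\times\Omega\to\R$ a \emph{Monge function} if
\begin{equation}\label{eq:monge}
F(X,Y)+F(X+H,Y+tH)\le F(X+H,Y)+F(X,Y+tH)
\end{equation}
whenever $t>0$ and all arguments lie in $\Omega$. For a $C^2$ function on a convex domain, this is equivalent to $Q^F_{X,Y}(H,H)\ge0$ for all $X$, $Y$, and $H$.

\begin{proposition}[Isotropy of Monge functions]\label{prop:monge}
Every continuous invariant Monge function satisfies \eqref{eq:iso}. If $\Omega$ is convex and $D$ is an invariant divergence with $Q_{X,Y}(H,H)>0$ for all $X,Y\in\Omega$ and $H\ne0$, then \eqref{eq:reduce} and \eqref{eq:argmin} hold for all $A\in\Omega$ and all nonempty invariant $\cS\subseteq\Omega$.
\end{proposition}

\begin{proof}
Given an exchange $U$ of $(X,Y)$, inequality \eqref{eq:monge} at the pair $(X,U\cdot Y)$ reads $\square F\ge0$. So Lemma~\ref{lem:exchange} applies. The second assertion follows from Theorem~\ref{thm:mvt} and Lemma~\ref{lem:recover}.
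\end{proof}

The Monge functions form a convex cone that contains every function of $X$ alone or of $Y$ alone. For convex $\varphi$ and $a,b\ge0$, the cone contains $\varphi(aX-bY)$ and $-\varphi(aX+bY)$, by convexity along lines parallel to $H$. If $\varphi$ is also $C^1$, it contains $-\langle X,\nabla\varphi(Y)\rangle$, by monotonicity of the gradient. Proposition~\ref{prop:monge} thus includes Mirsky's inequality for invariant norms \cite{Mirsky} and the Bregman and Jensen results of \cite{Wang}.

\subsection{Twisted divergences}

The next condition, unlike \eqref{eq:monge}, is unaffected by separate changes of coordinates in the two arguments.

\begin{definition}
A function $F\in C^2(\Omega\times\Omega)$ is \emph{nondegenerate} if the bilinear form $Q^F_{X,Y}$ is nondegenerate for all $X,Y\in\Omega$. It is \emph{twisted} if, in addition, $Y\mapsto\nabla_XF(X,Y)$ is injective for every $X\in\Omega$.
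\end{definition}

\begin{theorem}[Isotropy of twisted divergences]\label{thm:twist}
Adopt the signed convention. Let $\Omega$ be convex and let $D$ be an invariant divergence on $\Omega$. Assume that
\begin{enumerate}[\normalfont(i)]
\item\label{it:tw} $D$ is twisted, or
\item\label{it:nd} $D$ is nondegenerate and $\p$ is $\Herm(\C^n)$ or $\Alt(\R^{2n})$.
\end{enumerate}
Then for every compact $\cC\subseteq\Omega$ there is $c>0$ such that \eqref{eq:gap} holds for all $A,B\in\cC$. In particular, $D$ is isotropic, and \eqref{eq:reduce} and \eqref{eq:argmin} hold for all $A\in\Omega$ and all nonempty invariant $\cS\subseteq\Omega$, in either order of the arguments.
\end{theorem}

\begin{proof}
We first prove $F(A_+,B_+)\le F(A,B)$ for every invariant $C^2$ function $F$, on an open convex invariant domain, that satisfies \ref{it:tw} or \ref{it:nd} and has $Q^F_{X,X}(H,H)>0$ for all $X$ and $H\ne0$. By continuity and invariance, we may assume that $A$ and $B$ are regular and that $A=A_+$. Let $Y$ minimize $F(A,\cdot)$ on $\K\cdot B$. We show that $Y=B_+$.

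\emph{Step 1: $Y$ lies in $\fa$.} Let $P=\nabla_XF(A,Y)$. The function $s\mapsto F(e^{sZ_j}\cdot A,Y)=F(A,e^{-sZ_j}\cdot Y)$ is minimal at $s=0$. By \eqref{eq:roots}, $\langle\beta_j,A\rangle\langle P,E_j\rangle=0$ for all $j$, so $P\in\fa$. For $U\in\M$, invariance now gives
\[
\nabla_XF(A,U\cdot Y)=\nabla_XF(U\cdot A,U\cdot Y)=U\cdot P=P.
\]
Thus $\M\cdot Y$ lies in one fiber of $\nabla_XF(A,\cdot)$. Under \ref{it:tw} this fiber is a point. Under \ref{it:nd} it is discrete by the inverse function theorem, so every connected subgroup of $\M$ fixes $Y$. In both cases $Y\in\fa$ by Lemma~\ref{lem:structure}\ref{it:fix}.

\emph{Step 2: the Hessian along orbits.} Let $X',Y'\in\fa$ be any two points of the domain. Both gradients of $F$ at $(X',Y')$ are fixed by $\M$ and so lie in $\fa$. The identity is therefore a critical point of the function $U\mapsto F(X',U\cdot Y')$ on $\K$. Its Hessian there is a symmetric form, whose value at $(Z_i,Z_j)$ is
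\begin{equation}\label{eq:hess}
\frac{\partial^2}{\partial s\,\partial t}F\bigl(e^{-sZ_i}\cdot X',e^{tZ_j}\cdot Y'\bigr)\Big|_{s=t=0}
=\langle\beta_i,X'\rangle\,Q^F_{X',Y'}(E_i,E_j)\,\langle\beta_j,Y'\rangle.
\end{equation}
(For the inner product this computation is classical; see \cite{DKV}.) The form $Q^F_{X',Y'}$ is $\M$-invariant, and averaging over $\M$ is the orthogonal projection onto $\fa$. Hence the form vanishes on $\fa\times\fa^\perp$ and on $\fa^\perp\times\fa$. Since it is nondegenerate, the matrix $[Q^F_{X',Y'}(E_i,E_j)]$ is invertible.

\emph{Step 3: $Y$ lies in $\fa_+$.} Let $O$ be the Haar average of $U\cdot A$ over $U\in\G$. It belongs to the domain by convexity. It is fixed by $\G$, so $O\in\fa$ and $\langle\beta_j,O\rangle=0$ for all $j$. For $\tau\in[0,1]$, put $A_\tau=O+\tau(A-O)$, $Y_\tau=O+\tau(Y-O)$, and
\[
R(\tau)\coloneqq\Bigl[\langle\beta_i,A\rangle\,Q^F_{A_\tau,Y_\tau}(E_i,E_j)\,\langle\beta_j,Y\rangle\Bigr]_{i,j=1}^N.
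\]
This matrix is continuous in $\tau$. It is invertible on $[0,1]$ by Step~2 and the regularity of $A$ and $Y$. It is symmetric for $\tau>0$, because $\tau^2R(\tau)$ is the matrix \eqref{eq:hess} at $(A_\tau,Y_\tau)$, and hence also for $\tau=0$. Its signature is therefore constant. Since $Y$ is a minimizer, $R(1)$ is positive semidefinite, so $R(0)$ is positive definite. Its diagonal entries give
\[
\langle\beta_j,A\rangle\,Q^F_{O,O}(E_j,E_j)\,\langle\beta_j,Y\rangle>0\qquad\text{for all }j.
\]
The first two factors are positive. Hence $Y\in\fa_+$ by \eqref{eq:roots}, that is, $Y=B_+$.

\emph{Step 4: the constant $c$.} Choose an open convex invariant set $\Omega'\supseteq\cC$ whose closure is a compact subset of $\Omega$; a small neighborhood of $\conv(\K\cdot\cC)$ will do. Let $F=D+c\langle\cdot,\cdot\rangle$, so that $Q^F=Q-c\langle\cdot,\cdot\rangle$. For small $c>0$, compactness and \eqref{eq:diag} show that $Q^F$ is nondegenerate on $\Omega'\times\Omega'$ and positive definite on the diagonal. Under \ref{it:tw}, there is also $\gamma>0$ with
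\[
\|\nabla_XD(X,Y)-\nabla_XD(X,Y')\|\ge\gamma\|Y-Y'\|\qquad\text{for all }X,Y,Y'\in\Omega'.
\]
Otherwise the ratio of the two norms would tend to zero along a convergent sequence of triples. A limit with $Y\ne Y'$ would contradict injectivity, and a limit with $Y=Y'$ would contradict nondegeneracy. So $F$ is twisted on $\Omega'$ if moreover $c<\gamma$. In either case, Steps~1--3 applied to $F$ give \eqref{eq:gap}. The remaining assertions follow from Lemma~\ref{lem:recover}.
\end{proof}

A divergence is twisted as soon as $Y$ can be recovered differentiably from $X$ and $\nabla_XD(X,Y)$. Up to terms that depend on one argument only, the remaining named divergences of \cite[Table~1]{Wang} are as follows.
\begin{enumerate}[\normalfont(i)]
\item The quantum Hellinger and $q$-divergences are positive multiples of $-\langle X^q,Y^{1-q}\rangle$ with $0<q<1$. They are twisted because both powers are diffeomorphisms of $\Herm_+(\F^n)$.
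\item The Bures--Wasserstein divergence is $-2\tr(Y^{1/2}XY^{1/2})^{1/2}$. Its gradient in $X$ is $-T$, where $T=Y^{1/2}(Y^{1/2}XY^{1/2})^{-1/2}Y^{1/2}$, and $Y=TXT$.
\item The bosonic and fermionic diastases are $\pm\log|\det(I\mp X^*Y)|$ on strict contractions. The gradient in $X$ is $-P$, where $P=Y(I\mp X^*Y)^{-1}\in\p$, and $Y=P(I\pm X^*P)^{-1}$.
\end{enumerate}
For all of these, Theorem~\ref{thm:twist} adds the stability estimate \eqref{eq:gap} and the description \eqref{eq:argmin} of all minimizers to the results of \cite{Wang}.

\subsection{Perturbations}

Once \eqref{eq:gap} holds, isotropy passes to all nearby invariant divergences, whatever their form.

\begin{corollary}
Let $\Omega$ be convex, let $\cC\subseteq\Omega$ be convex and invariant, and let $D$ and $D'$ be invariant divergences on $\Omega$. Suppose that on $\cC\times\cC$ the divergence $D$ satisfies \eqref{eq:gap} and $Q^{D'}(H,H)\ge Q^D(H,H)-c\|H\|^2$ for all $H$. Then $D'(A_+,B_+)\le D'(A,B)$ for all $A,B\in\cC$.
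\end{corollary}

\begin{proof}
We have $\Gamma(A,B)\subseteq\cC\times\cC$. Apply Theorem~\ref{thm:mvt} to $D'-D$ and add \eqref{eq:gap}.
\end{proof}

\section{Non-isotropic nearness problems}\label{sec:non}

The three situations below fall outside \cite[Theorem~1.1]{Wang}. They also show that the threshold, the conjugation invariance, and the injectivity in our theorems are all needed.

\subsection{Quadratic loss}

The location of the intermediate point in Theorem~\ref{thm:mvt} can make the threshold explicit.

\begin{proposition}
Let $D=D_{\mathsf{QL}}$ on $\Omega=\Herm_+(\F^n)$.
\begin{enumerate}[\normalfont(i)]
\item\label{it:two} If $B\preceq2A$, then $D(A_+,B_+)\le D(A,B)$. The factor $2$ cannot be increased, already for $n=2$.
\item\label{it:eighth} If $A\in\Omega$ and $\cS\subseteq\Omega$ is invariant with $\inf_{X\in\cS}D(A,X)<1/8$, then \eqref{eq:reduce} and \eqref{eq:argmin} hold. The same is true with the arguments reversed.
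\end{enumerate}
\end{proposition}

\begin{proof}
The derivative of $D$ in $X$ along $H$ is $\tr(HY^{-1}XY^{-1})-\tr(HY^{-1})$. Differentiating in $Y$ along $H$ gives
\[
Q_{X,Y}(H,H)=\tr\bigl[V^2(2W-I)\bigr],\qquad V=Y^{-1/2}HY^{-1/2},\quad W=Y^{-1/2}XY^{-1/2}.
\]
This is nonnegative if $2X-Y\succeq0$, and positive for $H\ne0$ if $2X-Y\succ0$. For $(X,Y)\in\Gamma(A,B)$, the matrix $2X-Y$ is a convex combination of conjugates of $2A-B$. Theorem~\ref{thm:mvt} therefore gives the inequality in \ref{it:two}, and it is strict if $2A-B\succ0$ and $\Delta(A,B)>0$.

If $D(A,B)<1/8$, then every eigenvalue of $AB^{-1}$ exceeds $1/2$, so $2A-B\succ0$. Lemma~\ref{lem:recover} now gives \ref{it:eighth}.

For sharpness, let $b>2$. The function $d(x,y)=\frac12(x/y-1)^2$ has $\partial_x\partial_yd=(y-2x)/y^3$, which is positive near $(1,b)$. Take $A=\diag(1+\eta,1)$ and $B=b\diag(1,1+\eta)$. Then $D(A_+,B_+)-D(A,B)$ is the integral of $\partial_x\partial_yd$ over $[1,1+\eta]\times[b,b+b\eta]$, so it is positive for small $\eta>0$. Since $B\preceq b(1+\eta)A$, no factor larger than $2$ works.
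\end{proof}

\subsection{Divergences without conjugation invariance}

For the first four spaces of Table~\ref{tab:spaces}, Theorem~\ref{thm:local} already applies to every $\K$-invariant divergence. For the other three we have the following.

\begin{proposition}
Let $\p$ be of complex type, let $D$ be a $\K$-invariant divergence on $\Omega$, and let $\cC\subseteq\Omega$ be compact and invariant. There is $\varepsilon>0$ such that
\[
\inf_{X\in\cS}D(A,X)=\inf_{Y\in\cS\cap(\fa+\ii\fa)}D(A_+,Y)
\]
for all $A\in\cC$ and all invariant $\cS\subseteq\cC$ for which the left side is less than $\varepsilon$. The statement is false if $\fa+\ii\fa$ is replaced by $\fa$.
\end{proposition}

\begin{proof}
The inequality ``$\le$'' follows from $\K$-invariance. Choose $\varepsilon$ as in the proof of Theorem~\ref{thm:local}, and let $B\in\cS$ satisfy $D(A,B)<\varepsilon$. That proof gives $\square D\ge0$ for every exchange $U\in\K$ of a pair in $\cP(A,B)$. Follow the proof of Lemma~\ref{lem:exchange}\ref{it:min} with $\K$ and $\M\cap\K$ in place of $\G$ and $\M$, omitting its last paragraph. It produces $(X,Y)\in\cP(A,B)$ with $D(X,Y)\le D(A,B)$ and $X,Y\in\fa+\ii\fa$. Permuting the diagonal entries or blocks and multiplying them by phases are operations in $\K$ that preserve $\fa+\ii\fa$. Using them we may arrange $X=A_+$. This proves ``$\ge$''.

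For the last assertion, let $\Psi(X)=e^{\ii\|X\|^2}X$ and $D(X,Y)=\frac12\|\Psi(X)-\Psi(Y)\|^2$. Since $\Psi$ is a $\K$-equivariant diffeomorphism of $\p$, this is a $\K$-invariant divergence. Take $A\in\fa_+$ with $\|A\|=1$, a number $s>1$ close to $1$, and $\cS=\K\cdot(sA)$. Put $\theta=s^2-1$. The matrix $se^{-\ii\theta}A\in\cS$ has divergence $\frac12(s-1)^2$ from $A$, which tends to zero as $s\to1$. On the other hand, every $Y\in\cS\cap\fa$ satisfies
\[
D(A,Y)=\tfrac12(1+s^2)-\langle A,Y\rangle\cos\theta\ge\tfrac12(1+s^2)-s\cos\theta>\tfrac12(s-1)^2.\qedhere
\]
\end{proof}

\subsection{Nondegenerate divergences on real symmetric matrices}

For $\Herm(\R^n)$ the group $\M$ is finite, and Theorem~\ref{thm:twist}\ref{it:nd} has no analogue.

\begin{proposition}
There is a nondegenerate invariant divergence on a convex domain in $\Herm(\R^2)$ that is not isotropic.
\end{proposition}

\begin{proof}
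Identify $(\tau,x)\in\R\times\C$ with $\bigl[\begin{smallmatrix}\tau+\Re x&\Im x\\\Im x&\tau-\Re x\end{smallmatrix}\bigr]$. Then $\Or(2)$ acts by rotating and reflecting $x$, and $(\tau,x)_+=(\tau,|x|)$. For $u\in\R$, define the entire function
\[
f_u(z)=\sum_{k=1}^\infty\frac{(-u)^{k-1}z^k}{k\cdot k!},\qquad\text{so that}\qquad\bigl(zf_u'(z)\bigr)'=e^{-uz}.
\]
For $r\ge1$ we have $f_1(r)=\int_0^r(1-e^{-s})s^{-1}\,ds\le1+\log r$. By the Borel--Carath\'eodory theorem, an entire function whose real part has a logarithmic upper bound is constant. Hence there is $z_0\in\C$ with $\Re f_1(z_0)>f_1(|z_0|)$. Let $\Omega=\{(\tau,x):|\tau|<1,\ |x|^2<|z_0|+1\}$, and for a large constant $L$ set
\[
D\bigl((\tau,x),(\sigma,y)\bigr)=L(\tau-\sigma)^2+C_{\tau-\sigma}(x,y),
\qquad
C_u(x,y)=f_u(|x|^2)+f_u(|y|^2)-2\Re f_u(x\overline y).
\]
This function is smooth and invariant.

The mixed derivative of $\Re f_u(x\overline y)$ in $x$ and $y$, in the directions $h$ and $h'$, is $\Re(e^{-ux\overline y}h\overline{h'})$. With $x_s=x+s(y-x)$, it follows that
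\[
C_u(x,y)=|x-y|^2\int_0^1\!\!\int_0^1\Re e^{-ux_s\overline{x_t}}\,ds\,dt.
\]
So there is $u_0>0$ such that $C_u(x,y)\ge\frac12|x-y|^2$ on our domain whenever $|u|\le u_0$. For $u_0\le|u|\le2$, the function $C_u$ is uniformly bounded, so $Lu^2+C_u>0$ once $L$ is large. Thus $D$ is a divergence.

Write $u=\tau-\sigma$. In the coordinates $(\tau,\Re x,\Im x)$, the matrix of $Q$ is $\diag(2L,0,0)$ plus a bounded matrix that does not depend on $L$. Its lower $2\times2$ block represents the form $2\Re(e^{-ux\overline y}h\overline{h'})$. Its determinant is therefore $8L|e^{-ux\overline y}|^2+O(1)$, uniformly on $\Omega\times\Omega$, and $D$ is nondegenerate for large $L$.

Finally, take $A=(\frac12,x)$ and $B=(-\frac12,y)$ with $|x|=|y|$ and $x\overline y=z_0$. Then
\[
D(A,B)-D(A_+,B_+)=2f_1(|z_0|)-2\Re f_1(z_0)<0.\qedhere
\]
\end{proof}

\section{Conclusion}

When the given matrix is close to the constraint set, invariance alone reduces \eqref{eq:near} to a problem on eigenvalues or singular values. At larger distances the reduction is controlled by the cross Hessian, and on convex domains a Monge or twist condition makes it exact. We do not know whether the signed convention in Theorem~\ref{thm:twist} can be avoided for divergences on $\R^{n\times n}$ and $\Alt(\R^{2n})$ that are invariant under the full group.

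\subsection*{AI disclosure} This article, including its proofs, was written by an AI model.

\begin{thebibliography}{99}

\bibitem{AA}
A.~V. Alekseevsky and D.~V. Alekseevsky.
\newblock Asystatic $G$-manifolds.
\newblock In {\em Differential geometry and topology (Alghero, 1992)}, pages 1--22. World Scientific, 1993.

\bibitem{Amari}
S.-i. Amari.
\newblock {\em Information geometry and its applications}.
\newblock Springer, Tokyo, 2016.

\bibitem{BBC}
H.~T. B\`ui, M.~N. B\`ui, and C.~Clason.
\newblock Convex analysis in spectral decomposition systems.
\newblock arXiv:2503.14981, 2025.

\bibitem{BH}
A.~Burchard and H.~Hajaiej.
\newblock Rearrangement inequalities for functionals with monotone integrands.
\newblock {\em J. Funct. Anal.}, 233(2):561--582, 2006.

\bibitem{DKV}
J.~J. Duistermaat, J.~A.~C. Kolk, and V.~S. Varadarajan.
\newblock Functions, flows and oscillatory integrals on flag manifolds and conjugacy classes in real semisimple {L}ie groups.
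\newblock {\em Compositio Math.}, 49(3):309--398, 1983.

\bibitem{EY}
C.~Eckart and G.~Young.
\newblock The approximation of one matrix by another of lower rank.
\newblock {\em Psychometrika}, 1(3):211--218, 1936.

\bibitem{GJ}
M.~S. Gowda and J.~Jeong.
\newblock Commutation principles in {E}uclidean {J}ordan algebras and normal decomposition systems.
\newblock {\em SIAM J. Optim.}, 27(3):1390--1402, 2017.

\bibitem{Knapp}
A.~W. Knapp.
\newblock {\em Lie groups beyond an introduction}.
\newblock Birkh\"auser, Boston, second edition, 2002.

\bibitem{Lewis96}
A.~S. Lewis.
\newblock Group invariance and convex matrix analysis.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 17(4):927--949, 1996.

\bibitem{Lewis00}
A.~S. Lewis.
\newblock Convex analysis on {C}artan subspaces.
\newblock {\em Nonlinear Anal.}, 42(5):813--820, 2000.

\bibitem{Lidskii}
V.~B. Lidskii.
\newblock On the characteristic numbers of the sum and product of symmetric matrices.
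\newblock {\em Dokl. Akad. Nauk SSSR}, 75:769--772, 1950.

\bibitem{Lorentz}
G.~G. Lorentz.
\newblock An inequality for rearrangements.
\newblock {\em Amer. Math. Monthly}, 60:176--179, 1953.

\bibitem{Mirsky}
L.~Mirsky.
\newblock Symmetric gauge functions and unitarily invariant norms.
\newblock {\em Quart. J. Math. Oxford Ser. (2)}, 11:50--59, 1960.

\bibitem{NNL}
H.~M. Nguyen, H.~A. Nguyen, and C.~T. Le.
\newblock Optimization of maximal quantum $f$-divergences between unitary orbits.
\newblock arXiv:2601.08268, 2026.

\bibitem{NP}
V.~Noferini and F.~Poloni.
\newblock Matrix nearness problems revisited.
\newblock arXiv:2610.40313, 2026.

\bibitem{Villani}
C.~Villani.
\newblock {\em Optimal transport: old and new}.
\newblock Springer, Berlin, 2009.

\bibitem{Wang}
R.~T. Wang.
\newblock Matrix nearness problems via {L}ie algebra.
\newblock arXiv:2611.28046, 2026.

\bibitem{Yue}
M.-C. Yue.
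\newblock A matrix generalization of the {H}ardy--{L}ittlewood--{P}\'olya rearrangement inequality and its applications.
\newblock arXiv:2006.08144, 2020.

\bibitem{ZF}
L.~Zhang and S.-M. Fei.
\newblock Quantum fidelity and relative entropy between unitary orbits.
\newblock arXiv:1305.1472, 2013.

\end{thebibliography}
\end{document}
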